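# The null-cascade graph is optimal among circulant graphs of fixed degree up to $O(\log n)$ rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The null-cascade graph of Niwa et al. averages $n$ nodes exactly with commuting circulant mixing matrices of degree $k\ge2$. For $n=p_1\cdots p_m$ with prime factors $p_i$, it takes about $\sum_i(p_i-1)/(2\lfloor k/2\rfloor)$ rounds. We show that this cost is intrinsic to circulant graphs. For every $n$ and $k\ge2$, no sequence of degree-$k$ circulant matrices that averages exactly can save more than $256(k+1)^7\log_2 n$ rounds over the null-cascade graph, even with negative weights. The logarithmic term is necessary: for $k=5$ and each fixed $k\ge8$, we construct circulant graphs that save order $\log n$ rounds for infinitely many $n$. For $k=2$, the null-cascade graph is an exactly optimal circulant graph for every $n$.

## 1 Introduction

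In decentralized learning, nodes replace global averaging by averaging with at most $k$ peers per round. A dynamic graph is *finite-time convergent* if one period of $\tau$ rounds produces the exact average. The convergence guarantee of decentralized SGD then improves as the periodic interval $\tau$ decreases [7].

The 1-peer exponential graph [16] is finite-time convergent when the number of nodes $n$ is a power of two. The base-$(k+1)$ graph [14] handles every $n$ in logarithmically many rounds, but its matrices need not commute and its degrees need not be uniform. Niwa et al. [11] recovered both properties by using circulant matrices. Their null-cascade graph treats the prime factors of $n$ one at a time, and large primes make it slow. Write

$$n=p_1\cdots p_m,\qquad \Omega(n)=m,\qquad M(n)=\sum_{i=1}^m(p_i-1),\qquad \bar k=2\lfloor k/2\rfloor ,$$

where primes may repeat. The periodic interval $\tau_{\rm nc}$ of the null-cascade graph is at most $M(n)/\bar k+\Omega(n)$.

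Could another circulant graph do much better by treating several prime factors at once? Tao's uncertainty principle [15] shows that the cost of the largest prime is unavoidable. This settles the leading term when one prime dominates $M(n)$, but it does not show that the costs of the factors add up. Table 1 summarizes the bounds.

**Table 1:** Bounds on the least periodic interval $\tau^\star$ of a finite-time convergent circulant graph.

| Source | Bound | Range |
|---|---|---|
| Null-cascade [11] | $\tau^\star\le\tau_{\rm nc}\le M(n)/\bar k+\Omega(n)$ | all $n$, $k\ge2$ |
| Counting reachable nodes | $\tau^\star\ge\log_{k+1}n$ | all $n$, $k$ |
| Consequence of [15] | $\tau^\star\ge\max_i(p_i-1)/\bar k$ | all $n$, $k\ge2$ |
| **Theorem 1** | $\tau^\star\ge M(n)/\bar k-O(k^7\log n)$ | all $n$, $k\ge2$ |
| **Theorem 2** | $\tau^\star\le\tau_{\rm nc}-c_k\log n$ with $c_k>0$ | infinitely many $n$; $k=5$ or $k\ge8$ |
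| **Theorem 3** | $\tau^\star=\tau_{\rm nc}$ | all $n$, $k=2$ |

We make two contributions.

**Locating the nulls of a sparse filter.** One round can nullify frequencies belonging to several primes, and more of them than it has peers. In Sec. 3 we limit this effect. When the primes are large relative to $k$, the nulls of a filter that do not fill a residue class of prime modulus lie in a short list of classes of composite modulus. The length of the list is polynomial in $k$ and independent of $n$.

**Determining the room for improvement.** In Sec. 4 we use this structure to show that the costs of all prime factors add up, with an error of $O(\log n)$ for fixed $k$. Combining rounds that leave peers unused shows that an error of this order does occur.

## 2 Preliminaries

### 2.1 Circulant graphs as cascades of filters

A *filter* on $\mathbb Z_n$ is a function $h:\mathbb Z_n\to\mathbb C$. Its *taps* are the points of its support, and $|h|$ is their number. Its frequency response is

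$$H(\xi)=\sum_x h(x)\zeta^{x\xi},\qquad \zeta=e^{-2\pi\mathrm j/n},\quad \xi\in\mathbb Z_n .$$

A *null* is a frequency $\xi$ with $H(\xi)=0$. The eigenvalues of the matrix $\mathrm{circ}(h)$ are the values $H(\xi)$. Hence a circulant graph is finite-time convergent exactly when the nulls of its filters cover all non-zero frequencies [11, Sec. 3.2].

**Definition 1** (Cascade). *A $k$-peer cascade on $\mathbb Z_n$ is a sequence of real filters $h^{(0)},\dots,h^{(\tau-1)}$ with $|h^{(\ell)}|\le k+1$ and $H^{(\ell)}(0)=1$, such that every $\xi\ne0$ is a null of some $h^{(\ell)}$.*

Let $\tau^\star(n,k)$ be the least length of a cascade whose filters are nonnegative and have at most $k$ taps other than $0$. This is the model of [11]. Our lower bounds hold for all cascades in Definition 1. Throughout, $k\ge2$ and $N=k+1$, and $p,q$ denote primes.

We use two published results.

**Fact 1** (Chebotarëv, Tao [15]). *A non-zero filter on $\mathbb Z_p$ with $t$ nulls has at least $t+1$ taps.*

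**Fact 2** (Lovász local lemma [1, Lemma 5.1.1]). *Consider finitely many events determined by independent random variables. Write $B\sim A$ if $B$ is another event sharing a variable with $A$. If there are $y_A\in[0,1)$ with $\Pr(A)\le y_A\prod_{B\sim A}(1-y_B)$ for all $A$, then with positive probability no event occurs.*

### 2.2 Null-cascade graph

The null-cascade graph uses one Moving Average Filter (MAF) for each factor of $n$ that is at most $k+1$. For each larger factor it uses Steerable Nulling Filters (SNFs) with $\bar k$ nulls each [11, Appendix B.3]. We take the large factors to be prime, so its periodic interval is

$$\tau_{\rm nc}(n,k)=\kappa+\sum_{p_i>k+1}\left\lceil\frac{p_i-1}{\bar k}\right\rceil\le\frac{M(n)}{\bar k}+\Omega(n).\tag{1}$$

Here $\kappa$ is the least number of integers at most $k+1$ whose product is $\prod_{p_i\le k+1}p_i$. Appendix B.2 includes a short verification that (1) is attained with nonnegative weights.

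## 3 Revisiting null formation for composite $n$

### 3.1 One filter can serve several primes

It is tempting to count the frequencies of prime order and argue that each round removes at most $\bar k$ of them. This is false.

**Example 1** (Six nulls from five peers). Identify $\mathbb Z_{385}$ with $\mathbb Z_{p_1}\times\mathbb Z_{p_2}\times\mathbb Z_{p_3}$, where $(p_1,p_2,p_3)=(11,7,5)$. Let $\mathbf e_i$ be the unit vectors and put $\alpha_i=1/(2+2\cos(\pi/p_i))$. Consider this filter, whose weights are all positive.

| Tap | $0$ | $\mathbf e_1-\mathbf e_2$ | $\mathbf e_1-\mathbf e_3$ | $\mathbf e_2-\mathbf e_3$ | $\mathbf e_3-\mathbf e_1$ | $\mathbf e_3-\mathbf e_2$ |
|---|---|---|---|---|---|---|
| Weight | $1-\sum_i\alpha_i$ | $\alpha_1+\alpha_2-\alpha_3$ | $\alpha_3-\alpha_2$ | $\alpha_2$ | $\alpha_1$ | $\alpha_3-\alpha_1$ |

Its $i$-th marginal puts weight $\alpha_i$ on each of $\pm1$ and the rest on $0$. That marginal has nulls at $(p_i\pm1)/2$. The filter therefore has six nulls of prime order, although $\bar k=4$.

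A lower bound must show that such coincidences are of little use for covering *all* frequencies.

### 3.2 Principles underlying null formation

A *class* of modulus $d$, where $d\mid n$, is a set $\{\xi\in\mathbb Z_n:\xi\equiv a \pmod d\}$. A filter *blocks* a class if its response vanishes on the whole class. A *pair* $e=\{x,x'\}$ consists of two distinct taps, and its *order* $d_e$ is the additive order of $x-x'$.

**i) Blocking classes costs taps.** To *fold* $h$ by a prime $p\mid n$, reduce its taps modulo $n/p$ and add the weights that coincide. The result $h'$ has response $H'(\xi)=H(p\xi)$. Folding every filter of a cascade therefore gives a cascade on $\mathbb Z_{n/p}$. Define

$$\Psi(h)=\sum_e\bigl(1-2^{-\Omega(d_e)}\bigr),\qquad \Delta_p(h)=\sum_{e:\ p\mid d_e}2^{-\Omega(d_e)},$$

where $e$ ranges over the pairs of $h$. If $|h|\le N$, then $0\le\Psi(h)<N^2/2$.

**Lemma 1** (Folding). *Let $h$ be real with $H(0)=1$. Suppose it blocks exactly $t$ classes of modulus $p$, and let $h'$ be its fold by $p$.*

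*(a) Every coset of the subgroup of order $p$ contains either no tap or at least $t+1$ taps. Hence $|h|\ge(t+1)|h'|$.*

*(b) If $p$ is odd, then $t$ is even.*

*(c) $\Psi(h)-\Psi(h')\ge\Delta_p(h)$.*

**ii) All other nulls lie in few classes of composite modulus.**

**Lemma 2** (Localization). *Suppose every prime factor of $n$ exceeds $2N^2$, and let $1\le|h|\le N$. For each pair $e$ one can choose at most $2N^2$ classes of modulus $d_e$ so that the chosen classes together contain all nulls of $h$.*

Applying this lemma twice gives the form we need.

**Lemma 3** (Remaining nulls). *Under the same assumptions, there is a list $\mathcal A(h)$ of classes with these properties.*

*(a) Every null lies in a member of $\mathcal A(h)$ or in a class of prime modulus that $h$ blocks.*

*(b) Every member $A$ is labeled by two pairs $(e,e')$, with $e\ne e'$ if $|h|\ge3$. Its modulus is $d_A=\operatorname{lcm}(d_e,d_{e'})$, which is composite.*

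*(c) Every pair appears in the labels of at most $4N^6$ members.*

The proofs are in Appendix A.

## 4 Near-optimality of the null-cascade graph

**Theorem 1** (Lower bound for any $(n,k)$). *For all $n\ge2$ and $k\ge2$, every $k$-peer cascade on $\mathbb Z_n$ satisfies*

$$\bar k\,\tau\ \ge\ M(n)-64(k+1)^8\bigl(\Omega(n)+\ln n\bigr).$$

*Consequently, $0\le\tau_{\rm nc}(n,k)-\tau^\star(n,k)\le256(k+1)^7\log_2n$.*

The second statement follows from the first and (1), using $N/\bar k\le2$ and $\Omega(n)\le\log_2n$.

Our strategy is to fold the cascade down to $\mathbb Z_1$ in a well-chosen order. Put $\Gamma=64N^8$. For a cascade and a prime $p\mid n$, let $g_p$ be the number of non-zero classes of modulus $p$ that no filter blocks. When we fold by $p$, the blocked classes have cost taps by Lemma 1, and $g_p$ is the amount saved. If every $g_p$ is large, the lists $\mathcal A(h^{(\ell)})$ must do the remaining covering. The next lemma finds a prime at which they are concentrated.

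**Lemma 4** (Choice of a prime). *Consider a $k$-peer cascade on $\mathbb Z_n$, $n>1$, with $g_q\ge\Gamma$ for all $q\mid n$. For $d\mid n$ let*

$$y(d)=\prod_{q^j\,\|\,d}\frac2{g_q}\Bigl(\frac2q\Bigr)^{j-1}.\tag{2}$$

*Then some prime $p\mid n$ satisfies*

$$g_p<\sum_\ell c_\ell,\qquad\text{where}\quad c_\ell=2g_p\sum_{A\in\mathcal A(h^{(\ell)}),\ p\mid d_A}y(d_A).\tag{3}$$

The lists exist here because $q>g_q\ge2N^2$. Algorithm 1 gives the folding order. It is used only in the proof.

---

**Algorithm 1** Folding a cascade

1. If some $p\mid n$ has $g_p<\Gamma$, select it.
2. Otherwise select $p$ by Lemma 4, and *charge* $c_\ell$ to filter $\ell$, for each $\ell$.
3. Fold all filters by $p$ and replace $n$ by $n/p$. Repeat until $n=1$.

---

Each blocked class will be credited to one filter, and no filter earns more than $\bar k$ credits. A filter's total charge is at most $1$, so a filter with fewer than $\bar k$ credits can absorb its charge. Filters with exactly $\bar k$ credits have rigid supports, and their charges sum to at most $\Gamma\ln n$. Appendix B.1 gives the details.

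The logarithmic term cannot be removed in general. The last SNF for a prime may leave enough peers unused to carry out a MAF in the same round.

**Theorem 2** (Logarithmic savings). *Let $k=5$ or $k\ge8$. There is a prime $p$, depending only on $k$, such that for all $m\ge1$ and $n=(2p)^m$,*

$$\tau^\star(n,k)\le\tau_{\rm nc}(n,k)-\bigl\lceil m/\lfloor\log_2(k+1)\rfloor\bigr\rceil .$$

For these $k$, the largest value of $\tau_{\rm nc}-\tau^\star$ over $n\le X$ is thus $\Theta_k(\log X)$. With two peers there is no saving at all.

**Theorem 3** (Exact optimum for $k=2$). *For every $n\ge2$,*

$$\tau^\star(n,2)=\tau_{\rm nc}(n,2)=\sum_i\lceil(p_i-1)/2\rceil .$$

**Discussion.** Fix $k$. Theorem 1 gives $\tau^\star/\tau_{\rm nc}\to1$ whenever $M(n)/\log n\to\infty$. Together with $\tau^\star\ge\log_{k+1}n$, it also gives $\tau^\star=\Theta_k(M(n))$ for all $n$. So circulant graphs match the logarithmic interval of the base-$(k+1)$ graph exactly on those families of sizes where $M(n)=O(\log n)$.

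Avoiding large prime factors is not enough for this. If $n$ is the product of all primes up to $x$, every prime factor is $O(\log n)$, and both earlier lower bounds in Table 1 are $O(\log n)$. By Theorem 1 and the prime number theorem, the true value is $\Theta_k(\log^2n/\log\log n)$.

## 5 Small configurations

**Optimal instances.** The experiments in [11] with $k=2$ use $n=15,17,30,69$, with intervals $3,8,4,12$. By Theorem 3, no circulant graph shortens any of them.

**An improved instance.** For $(n,k)=(14,5)$ we have $\tau_{\rm nc}=3$, but two rounds suffice. Write filters as polynomials modulo $z^{14}-1$, and normalize the following two to have coefficient sum $1$:

$$\bigl(1+2\cos\tfrac\pi7\,z+z^2\bigr)\bigl(1+2\cos\tfrac{3\pi}7\,z+z^2\bigr),\qquad (1+z^7)\bigl(1+2\cos\tfrac\pi7\,z^3+z^6\bigr).$$

They are nonnegative and use four and five peers. The first nullifies $\pm4$ and $\pm6$. The second nullifies $\pm2$ and every odd frequency.

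## 6 Conclusion

For fixed $k\ge2$, exact averaging by circulant matrices takes $M(n)/\bar k+O(\log n)$ rounds. The null-cascade graph is therefore within $O(\log n)$ rounds of the best circulant graph for every $n$. A gap of this order occurs for $k=5$ and $k\ge8$, and there is no gap for $k=2$.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[3] E. Bombieri. A note on the large sieve. *Acta Arith.* 18, 1971.

[4] J.-H. Evertse. The number of solutions of linear equations in roots of unity. *Acta Arith.* 89, 1999.

[5] B. Hough. Solution of the minimum modulus problem for covering systems. *Ann. of Math.* 181, 2015.

[6] X. Jiang, E. D. H. Nguyen, C. A. Uribe, and B. Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596.

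[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[8] G. Lettl and Z.-W. Sun. On covers of abelian groups by cosets. *Acta Arith.* 131, 2008.

[9] R. Meshulam. An uncertainty inequality for finite abelian groups. *European J. Combin.* 27, 2006.

[10] E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317.

[11] K. Niwa, Y. Takezawa, G. Zhang, and W. B. Kleijn. Revisiting 1-peer exponential graph for enhancing decentralized learning efficiency. *NeurIPS*, 2025.

[12] B. Osgood, A. Siripuram, and W. Wu. Discrete sampling and interpolation: universal sampling sets for discrete bandlimited spaces. arXiv:1204.0992.

[13] F. Pakovich. A remark on the Chebotarev theorem about roots of unity. arXiv:math/0702246.

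[14] Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada. Beyond exponential graph: communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.

[15] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12, 2005.

[16] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, and W. Yin. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.

[17] Š. Znám. On properties of systems of arithmetic sequences. *Acta Arith.* 26, 1975.

## A Technical details for Sec. 3

For $d\mid n$ and an integer $a$, define the *slice* of $h$ as the following filter on $\mathbb Z_{n/d}$:

$$h_{d,a}(x')=\sum_{x\equiv x'\ (\mathrm{mod}\ n/d)}h(x)\zeta^{xa}.$$

Its response at $\xi'$ is $H(a+d\xi')$. Hence $h$ blocks the class $a$ modulo $d$ if and only if $h_{d,a}=0$. The fold by $p$ is $h_{p,0}$. Reduction modulo $n/d$ sends an element of order $r$ to one of order $\operatorname{lcm}(d,r)/d$.

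### A.1 Proof of Lemma 1

(a) If $h_{p,a}=0$, then for every $x$ the filter $s\mapsto h(x+sn/p)$ on $\mathbb Z_p$ has a null at $a$. By Fact 1, this filter is zero or has at least $t+1$ taps. Each tap of $h'$ comes from a different coset containing a tap of $h$.

(b) Since $H(-\xi)=\overline{H(\xi)}$, the set of blocked classes is closed under negation. It does not contain the zero class, because $H(0)=1$.

(c) Distinct pairs of $h'$ are images of distinct pairs of $h$. Reduction divides $d_e$ by $p$ if $p\mid d_e$, and otherwise leaves it unchanged. In the first case the term $1-2^{-\Omega(d_e)}$ drops by $2^{-\Omega(d_e)}$. Losing taps through cancellation only removes nonnegative terms. ∎

### A.2 Proof of Lemma 2

Let $S$ be the support of $h$. Consider the equations $\sum_{x\in S}w_x\zeta^{x\xi}=0$, one for each null $\xi$. They have coefficients in $\mathbb Q(\zeta)$ and the non-zero solution $h$. So they have a non-zero solution $w\in\mathbb Q(\zeta)^S$.

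For $c\in\mathbb Z_n^\times$, let $\sigma_c$ be the automorphism $\zeta\mapsto\zeta^c$, and put $u_c=\sigma_c(w)/\|\sigma_c(w)\|_2$. Applying $\sigma_c$ to the equations gives, for every null $\xi$,

$$\sum_{x\in S}u_c(x)\zeta^{cx\xi}=0.\tag{4}$$

Let $\mathbb E$ be the average over $c\in\mathbb Z_n^\times$, and write $\|v\|^2=\mathbb E|v(c)|^2$. For distinct $x,x'\in S$ put

$$v_{xx'}(c)=u_c(x)\overline{u_c(x')},\qquad C_{xx'}(\xi)=\mathbb E\bigl[v_{xx'}(c)\,\zeta^{c(x-x')\xi}\bigr].$$

Averaging the squared modulus of (4) gives $\sum_{x\ne x'}C_{xx'}(\xi)=-1$. Since each $u_c$ is a unit vector, $\sum_{x\ne x'}\|v_{xx'}\|^2\le1$. By Cauchy–Schwarz, $\sum_{x\ne x'}\|v_{xx'}\|<N$. Thus every null $\xi$ satisfies

$$|C_{xx'}(\xi)|>\|v_{xx'}\|/N\tag{5}$$

for some pair $e=\{x,x'\}$. Condition (5) is symmetric in $x,x'$ and depends only on $\xi\bmod d_e$.

Fix $e$, and suppose that (5) holds for exactly $R\ge1$ residues modulo $d_e$. Then $v_{xx'}\ne0$. The corresponding $R$ functions $c\mapsto\zeta^{c(x-x')\xi}$ have norm $1$. The inner product of two of them is $\mathbb E\,\omega^c$, where $\omega$ is a root of unity of some order $s>1$ dividing $n$. This is the average of the primitive $s$-th roots of unity, which equals $\mu(s)/\varphi(s)$ in terms of the Möbius and Euler functions. By the assumption on $n$, its modulus is at most $1/(2N^2)$.

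The Gram matrix of the $R$ functions therefore has operator norm at most $1+R/(2N^2)$. Summing over the $R$ residues gives

$$\frac R{N^2}\|v_{xx'}\|^2\le\sum_\xi|C_{xx'}(\xi)|^2\le\Bigl(1+\frac R{2N^2}\Bigr)\|v_{xx'}\|^2 .$$

Hence $R\le2N^2$. ∎

### A.3 Proof of Lemma 3

Take each pair $e$ and each class $a$ modulo $d=d_e$ chosen in Lemma 2. There are three cases.

*The slice $h_{d,a}$ is zero and $d$ is prime.* Then $h$ blocks this class, and we add nothing to the list.

*The slice is zero and $d$ is composite.* Add the class itself. If $|h|=2$, label it $(e,e)$. Otherwise take a tap outside $e$. Since the slice vanishes, this tap is congruent to another tap modulo $n/d$. These two taps form a pair $e'\ne e$ with $d_{e'}\mid d$. Use the label $(e,e')$.

*The slice is non-zero.* Apply Lemma 2 to the slice. For each pair of the slice, choose a pair $e'$ of $h$ that reduces to it. Then $e'\ne e$, because $e$ reduces to a single point. For this pair the lemma gives at most $2N^2$ classes of modulus $\operatorname{lcm}(d,d_{e'})/d>1$. Under $\xi'\mapsto a+d\xi'$ they become classes of the composite modulus $\operatorname{lcm}(d,d_{e'})$. Add them with label $(e,e')$.

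This proves (a) and (b). Each label is used at most $(2N^2)^2$ times, and each pair belongs to at most $2\binom N2\le N^2$ labels. This proves (c). ∎

## B Technical details for Sec. 4

### B.1 Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Suppose (3) fails for every $p\mid n$. Concatenate the lists of all filters and put $y_A=y(d_A)$. Then

$$\sum_{A:\ p\mid d_A}y_A\le\tfrac12\qquad\text{for every }p\mid n .$$

Choose $\xi\in\mathbb Z_n$ at random as follows. Independently for each $q^j\,\|\,n$, choose $\xi\bmod q^j$ uniformly among the residues whose class modulo $q$ is non-zero and unblocked. By (2), $\Pr(\xi\in A)\le2^{-\Omega(d_A)}y_A$. This event uses only the coordinates at primes dividing $d_A$. Moreover,

$$\prod_{B\sim A}(1-y_B)\ge\prod_{p\mid d_A}\Bigl(1-\sum_{B:\ p\mid d_B}y_B\Bigr)\ge2^{-\Omega(d_A)}.$$

By Fact 2, some outcome $\xi$ avoids all the lists. It is non-zero and lies in no blocked class of prime modulus. By Lemma 3(a) it is a null of no filter, contradicting Definition 1. ∎

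**Proof of Theorem 1.** Folding by $2$ lowers $M(n)$ by $1$ and lowers the error term by more than $1$. So we may assume that $n$ is odd, the case $n=1$ being trivial.

Run Algorithm 1. *Step $i$* is its $i$-th fold, and *stage $i$* is the cascade just before that fold.

**(i) Credits.** Under a fold by $p\ne q$, identify the class $a$ modulo $q$ with the class $p^{-1}a$ modulo $q$ of the smaller group. Since $H'(\xi)=H(p\xi)$, a filter that blocks this class continues to block it.

Consider a step that folds by $q$. Its *run* consists of the stages after the previous fold by $q$ (or from the start), up to and including its own stage. The classes of modulus $q$ keep their identity throughout the run. For each such class that is blocked at the end of the run, find the first stage of the run at which it is blocked. Give one *credit* for this class to one filter that blocks it at that first stage.

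A step that folds by $p$ issues $p-1-g_p$ credits, with $g_p$ evaluated at its stage. Either $g_p<\Gamma$, or by (3) $g_p$ is less than the sum of the charges made at that step. Let $s_\ell$ and $T_\ell$ be the total credit and total charge of filter $\ell$. Summing over the steps gives

$$M(n)\le\Gamma\,\Omega(n)+\sum_\ell(s_\ell+T_\ell).\tag{6}$$

Suppose filter $\ell$ blocks $t_i$ classes modulo the selected prime at stage $i$. By Lemma 1, each $t_i$ is even and

$$\prod_i(t_i+1)\le k+1.\tag{7}$$

Thus $\sum_it_i$ is even and at most $k$, so $s_\ell\le\sum_it_i\le\bar k$. Call the filter *full* if $s_\ell=\bar k$.

**(ii) A general bound on charges.** Consider a step that makes charges, with selected prime $p$, and a class $A$ contributing to $c_\ell$. By (2), $y(d_A)$ is a product of $\Omega(d_A)\ge2$ factors of the form $2/g_q$ or $2/q$. Each is at most $2/\Gamma\le1/2$, and one of them is $2/g_p$.

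Suppose that for every such $A$, one of the *other* factors is at most $2/\gamma$. Then

$$y(d_A)\le\frac{16}{g_p\gamma}\,2^{-\Omega(d_A)}.$$

The label of $A$ contains a pair $e$ with $p\mid d_e$ and $d_e\mid d_A$. So Lemma 3(c) gives

$$c_\ell\le\frac{128N^6}{\gamma}\,\Delta_p(h^{(\ell)}).$$

By Lemma 1(c), the values $\Delta_p(h^{(\ell)})$ sum to less than $N^2/2$ over all steps. If the same $\gamma$ works for filter $\ell$ at every step that makes charges, we obtain

$$T_\ell\le\Gamma/\gamma.\tag{8}$$

The choice $\gamma=\Gamma$ always works, so $T_\ell\le1$. Hence every filter that is not full satisfies $s_\ell+T_\ell\le\bar k$.

**(iii) The support of a full filter.** A full filter has $\sum_it_i=\bar k$. If two of the $t_i$ were positive, the product in (7) would be at least $\bar k+5>k+1$. So the filter earns all its credits at one step $i^*$. Let $q$ be the prime of that step.

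By Lemma 1(a), at stage $i^*$ the filter has at least $\bar k+1$ taps. They lie in one coset of the subgroup of order $q$, because $2(\bar k+1)>k+1$.

At any stage $i\le i^*$, the filter has at least $\bar k+1\ge3$ and at most $\bar k+2$ taps. Reduce these taps to stage $i^*$. A cancellation would require two taps in addition to the $\bar k+1$ that survive, so none occurs. For the same reason, at most one pair merges.

Every other pair reduces to a pair of order $q$. Its order at stage $i$ is therefore divisible by $q^j$, where $j\ge1$ is the number of folds by $q$ among steps $i,\dots,i^*$. Each label contains two distinct pairs. So whenever step $i$ makes charges,

$$q^j\mid d_A\quad\text{for every }A\text{ in this filter's list.}\tag{9}$$

After step $i^*$ the filter has one tap and receives no charge.

**(iv) The charges of full filters.** Fix $i^*$ and $q$, and consider all full filters that earn their credits at step $i^*$. There are at most $(q-1)/2$ of them.

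At a stage in the run of step $i^*$, call such a filter *active* if its taps do not lie in a single coset of the subgroup of order $q$. Once inactive, it stays inactive for the rest of the run, and all these filters are inactive at stage $i^*$. An inactive filter receives no charge: all its pairs have order $q$, so its list is empty by Lemma 3(b).

An active filter does not yet block all $\bar k$ classes for which it will be credited. Otherwise Lemma 1(a) would give it at least $2(\bar k+1)$ taps. By the credit rule, any of these classes that it does not yet block is blocked by no filter. Different filters are credited for different classes. Hence, at every stage of the run,

$$g_q\ge\text{the number of active filters.}\tag{10}$$

Number these filters $u=1,2,\dots$ by the time at which they become inactive, latest first. We claim that (8) applies to filter number $u$ with $\gamma=u$. Consider a step $i\le i^*$, with selected prime $p$, at which it receives a positive charge.

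- If stage $i$ precedes the run, then $j\ge2$ in (9). Each $y(d_A)$ has a factor $2/q\le2/u$ besides its factor $2/g_p$.
- If stage $i$ is in the run, the filter is active. Then $i<i^*$, so $p\ne q$. Filters $1,\dots,u$ are all active, so $g_q\ge u$ by (10). By (9), each $y(d_A)$ has the further factor $2/g_q\le2/u$.

This proves the claim. The total charge of these filters is at most

$$\Gamma\sum_{u=1}^{(q-1)/2}\frac1u\le\Gamma\int_{1/2}^{q/2}\frac{dx}x=\Gamma\ln q .$$

Summing over all steps $i^*$, the full filters have total charge at most $\Gamma\ln n$. Substituting this and the conclusion of (ii) into (6) gives

$$M(n)\le\bar k\tau+\Gamma\bigl(\Omega(n)+\ln n\bigr).\qquad∎$$

### B.2 Proof of Theorem 2

We first verify (1). Let $Z\subseteq\mathbb Z_p\setminus\{0\}$ be closed under negation, with $p$ odd. The probability vectors on $\mathbb Z_p$ whose response vanishes on $Z$ form a polytope. It contains the uniform vector and is cut out of the nonnegative orthant by $|Z|+1$ real linear equations. A vertex therefore has at most $|Z|+1$ taps. After a shift, which preserves nulls, one tap is $0$. Use such a vertex as the SNF for $Z$.

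Now let $n=f_1\cdots f_r$ and $b_i=f_1\cdots f_{i-1}$. Expand a filter on $\mathbb Z_{f_i}$ by moving each tap $x\in\{0,\dots,f_i-1\}$ to $xn/(b_if_i)$. The expanded filter's response at $b_i\xi'$ is the original response at $\xi'\bmod f_i$. Every non-zero $\xi\in\mathbb Z_n$ has the form $b_i\xi'$ with $f_i\nmid\xi'$ for some $i$. So cascades on the groups $\mathbb Z_{f_i}$ combine into a cascade on $\mathbb Z_n$. Using MAFs for the small factors and SNFs for the large primes gives (1).

For Theorem 2, choose an odd $s$ coprime to $\bar k$ with $3\le s\le(k+1)/2$. For $k=5$ take $s=3$. For $k\ge8$ we have $\varphi(\bar k)>2$, so there is a unit modulo $\bar k$ with $1<s<\bar k/2$. By Dirichlet's theorem there is a prime $p>k+1$ with $p\equiv s\pmod{\bar k}$.

Let $n=(2p)^m$. For each of the $m$ factors $p$, the last SNF needs only $s-1$ nulls, so it has at most $s$ taps. Convolve its expansion with the expanded two-tap MAF of one of the $m$ factors $2$, using each MAF once. The result is nonnegative, has at most $2s\le k+1$ taps including $0$, and keeps all nulls of both filters.

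This gives a cascade of length $m\lceil(p-1)/\bar k\rceil=\tau_{\rm nc}-\kappa$, where $\kappa=\lceil m/\lfloor\log_2(k+1)\rfloor\rceil$. ∎

### B.3 Proof of Theorem 3

The upper bound is (1). For the lower bound, consider a real filter with taps $x_0,x_1,x_2$ and weights $w_0,w_1,w_2$. At a null $\xi$, the numbers $z_i=\zeta^{(x_i-x_0)\xi}$ satisfy $w_0+w_1z_1+w_2z_2=0$. The identity $|w_0+w_1z_1|^2=w_2^2$ determines $z_1$ up to conjugation, and $z_1$ determines $z_2$. So the null set is empty or equals $C\cup(-C)$ for a class $C$ not containing $0$. The same holds with fewer taps.

We count with the weights of Lettl and Sun [8]. Give each frequency of additive order $p^j$, $j\ge1$, the weight $p^{1-j}$. Give all other frequencies weight $0$. If $p^v\,\|\,n$, the frequencies of $p$-power order have total weight $v(p-1)$.

Let $C$ be the class $r\ne0$ modulo $d$. If $C$ contains a frequency of $p$-power order, then $r$ has order $p^i$ in $\mathbb Z_d$ for some $i\ge1$. This determines $p$. With $p^u\,\|\,d$, the class contains $p^{v-u}$ such frequencies, each of order $p^{v-u+i}$. Its weight is therefore $p^{1-i}$.

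Now halve the weights belonging to odd primes. The total weight becomes $\sum_i\lceil(p_i-1)/2\rceil$. Each null set has weight at most $1$:

- If $p$ is odd, or if $p=2$ and $i\ge2$, each of $\pm C$ has weight at most $1/2$.
- If $p=2$ and $i=1$, then $C=-C$ has weight $1$.

The null sets cover all the weight, so $\tau\ge\sum_i\lceil(p_i-1)/2\rceil$. ∎

## C Related works

**(i) Finite-time convergent graphs.** Constructions for general $n$ appear in [6, 10, 11, 14]. The description by nulls, the expansion of filters and the upper bound (1) are due to Niwa et al. [11].

**(ii) Nulls of a single filter.** Fact 1 has extensions to composite lengths [9, 12, 13], which bound the number of nulls of one filter. Our slices and Lemma 1(a) follow Meshulam's subgroup decomposition [9]. Evertse [4] bounds the number of nondegenerate solutions of a linear equation in roots of unity, uniformly in the coefficients. That bound grows faster than exponentially in the number of terms, whereas Lemma 2 gives coarser information with a polynomial bound. Its proof borrows the idea of rescaling linear relations from rank bounds for design matrices [2], and ends with the almost-orthogonality inequality of the large sieve [3].

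**(iii) Coverings by residue classes.** The quantity $M(n)$ is the Mycielski function. Covering $\mathbb Z_n\setminus\{0\}$ by classes that avoid $0$ requires $M(n)$ classes. This goes back to Znám [17] and was extended to abelian groups by Lettl and Sun [8]. It is the closest precedent for Theorem 1, since it concerns the null sets of two-tap complex filters. Theorem 3 is a short application of the same counting, which Example 1 shows cannot give the sharp constant for general $k$. The use of the local lemma against coverings by classes is from Hough [5].

## D Limitations and future work

First, the lower bounds concern exact averaging by products of circulant matrices with scalar weights. They do not cover approximate averaging, auxiliary variables, or other commuting families.

Second, the constant in Theorem 1 is large, so the theorem is informative only when $M(n)$ is much larger than $k^8\log n$. We have not optimized this dependence. Theorems 2 and 3 have no such restriction.

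Third, we do not determine $\tau^\star(n,k)$ exactly for general $n$ when $k\ge3$. In particular, we do not know whether any saving over the null-cascade graph is possible for $k\in\{3,4,6,7\}$.
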